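# Reaching Equilibrium with the Least Communication: The Sample–Round Trade-off in Multiplayer Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiplayer Federated Learning (MpFL), $n$ players seek a Nash equilibrium from stochastic gradients while synchronizing only occasionally. Yoon, Choudhury and Loizou showed that, with $T$ gradients per player, $O(\sqrt T)$ rounds preserve the $1/T$ error rate. Logarithmic round bounds are now known. We determine the limit of such improvements, under their assumptions and over all protocols. With $R$ rounds, the minimax squared error is $T^{-1+\|P^R\|_\infty}$ up to factors polynomial in $R$ and $\log T$, where $P$ is an explicit $n\times n$ matrix built from the players' action dimensions. For fixed dimensions, $\Theta(\log\log T)$ rounds are therefore necessary and sufficient, and we find the leading constant. Uniformly in the dimensions, the answer is $\Theta(m\log(1+\frac{\log T}{m}))$, where $m$ is the total dimension of all players except the largest. In particular, local steps can need exponentially fewer rounds than every minibatch method.

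## 1 Introduction

Multiplayer Federated Learning [1] treats the clients of a federated system as players of a game. Each player controls one block of a joint action and can sample only her own gradient. The blocks may have different dimensions, and the main cost is the number of synchronizations.

The central guarantee of [1] concerns PEARL-SGD, in which players run SGD against frozen opponents. With $T$ gradients per player, it attains squared error $\tilde O(1/T)$ in $O(\sqrt T)$ rounds [1, Corollary 3.5]. Other analyses and methods reach error $\varepsilon$ in $O(\log\frac1\varepsilon)$ rounds [2, 3], which is $O(\log T)$ at $\varepsilon\approx 1/T$.

All these methods spend a whole round on one profile of the opponents. A player could instead divide her samples among many profiles that the opponents might reach. This saves rounds but makes each estimate noisier. We determine the resulting trade-off, which turns out to depend on how the coordinates are divided among the players.

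### 1.1 Main contributions

- **The exact exponent for every number of rounds.** We prove matching upper and lower bounds on the minimax error (Theorem 3.1). The upper bound needs no continuity in the opponents' actions. The lower bound allows randomization, unlimited messages and adaptive local queries, and it holds for strongly monotone, cocoercive games.
- **The optimal number of rounds.** For fixed dimensions, we determine the rounds needed for error $O(1/T)$ up to a factor $1+o(1)$ (Corollary 3.2). For arbitrary dimensions, we determine them up to dimension-free constants (Theorem 3.3).
- **An exponential benefit from local steps.** With one scalar player and one player of dimension at least $\ln T$, local steps need $\Theta(\log\log T)$ rounds, whereas minibatch methods need $\Theta(\log T)$.

**Table 1.** Rounds for squared error $\tilde O(1/T)$ in the first two rows and $O(1/T)$ in the others. Here $D=\sum_i d_i$, $m=D-\max_i d_i$, and $\theta$ is defined in (3).

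| Result | Protocols | Dimensions | Rounds |
|---|---|---|---|
| [1] | PEARL-SGD | Any | $O(\sqrt T)$ |
| [2, 3] | Decoupled SGD, PEARL-Prox | Any | $O(\log T)$ |
| Corollary 3.2 | All | Fixed | $(1+o(1))\ln\ln T/\ln(1/\theta)$ |
| Theorem 3.3(i) | All | Any | $\Theta(m\ln(1+\frac{\ln T}{m}))$ |
| Theorem 3.3(ii) | Batched | Any | $\Omega(D\ln(1+\frac{\ln T}{D}))$ |

## 2 Protocols for MpFL: Definition and Related Work

### 2.1 Definition of the model

Player $i\in[n]$ has action $x^i\in\mathbb R^{d_i}$ and objective $f_i=\mathbb E_\xi f_{i,\xi}$ on $\mathbb R^D$. Write $F_i(x)=\nabla_{x^i}f_i(x)$ and $F=(F_1,\dots,F_n)$. For a set $S$ of players, $x^{-S}$ consists of the blocks outside $S$, and $x^{-i}=x^{-\{i\}}$.

**Assumptions on the game.** We use the five assumptions of [1].

- **(CVX), (SM).** Each $f_i(\cdot\,;x^{-i})$ is convex and $L_i$-smooth.
- **(BV).** The gradient $\nabla_{x^i}f_{i,\xi}(x)$ has mean $F_i(x)$ and variance at most $\sigma_i^2$.
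- **(QSM).** There is an equilibrium $x_\star$ with $F(x_\star)=0$ and $\langle F(x),x-x_\star\rangle\ge\mu\|x-x_\star\|^2$ for all $x$.
- **(SCO).** $\langle F(x),x-x_\star\rangle\ge\|F(x)\|^2/\ell$ for all $x$.

We also assume $\|x_\star\|\le B$. The *parameters* are $n\ge2$, $0<\mu<\ell$, $L_i>\mu$, $\sigma_i>0$ and $B>0$. They are fixed throughout and do not include the dimensions. Put $\kappa=\ell/\mu$ and $\sigma^2=\sum_i\sigma_i^2$. By (QSM) and (SCO),
$$\mu\|x-x_\star\|\le\|F(x)\|\le\ell\|x-x_\star\|.\tag{1}$$

**Protocols.** In each of $R$ rounds, player $i$ queries points $x\in\mathbb R^D$ and receives $\nabla_{x^i}f_{i,\xi}(x)$ with fresh $\xi$. Her choices may depend on shared randomness, on everyone's observations from earlier rounds, and on her own observations in the current round. She never makes more than $T$ queries in total. After round $R$, the server outputs $\hat x$ from all observations. PEARL-SGD is such a protocol.

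A protocol is *batched* if all queries of a round are fixed when the round begins. This includes every minibatch method.

Define
$$\mathcal E(T,R)=\inf_{\text{protocols}}\ \sup_{\text{games}}\ \mathbb E\|\hat x-x_\star\|^2,\qquad R^\star(T)=\min\Big\{R:\mathcal E(T,R)\le\frac{50\sigma^2}{\mu^2T}\Big\}.$$
Define $R^\star_{\rm batch}(T)$ in the same way for batched protocols. Our results also hold with any larger constant in place of $50$.

### 2.2 Comparison with closely related work

**Local methods for games.** Zindari et al. [2] obtain logarithmic round bounds for strongly monotone Lipschitz games, with further gains under weak coupling. PEARL-Prox [3] obtains logarithmic round complexity in MpFL, and [4] adds compression and variance reduction. Our model is a stochastic, randomized version of that of Luo, Rodomanov and Stich [5]. They prove dimension-free lower bounds for gradient-span methods with exact gradients.

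**Batched optimization.** The closest work is by Duchi, Ruan and Yun [6]. They give upper and lower bounds for batched stochastic convex minimization, where $O(D\log\log T)$ batches nearly recover the sequential rate. The doubly logarithmic phenomenon in this setting is theirs. Theorem 3.3(ii) is a variant of their nested lower bound, included for comparison. Their model has one oracle and no adaptivity within a round. In MpFL each player is fully adaptive on her own oracle, and this produces both $P$ and the independence from the largest dimension.

**Classical federated learning.** For homogeneous smooth convex problems of unrestricted dimension, the better of a minibatch method and a single-machine method is optimal up to logarithms [7]. In MpFL no player can solve the problem alone, and we show that minibatch methods can be far from optimal.

**Borrowed techniques.** Elimination on dyadic cubes is used in batched Lipschitz bandits [8]. Our main lower bound draws on pointer chasing [9], on recursive instances with decoys [10], and on the Bernoulli gradient oracle of [11].

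## 3 Per-Player Elimination: Algorithm and Matching Bounds

Define the $n\times n$ matrix $P$ by
$$P_{ii}=0,\qquad P_{ij}=\frac{d_j}{D-d_i+2}\quad(j\ne i).\tag{2}$$
Let $a_p=P^p\mathbf 1$ and $\theta_R=\max_i a_{R,i}=\|P^R\|_\infty$. The spectral radius $\theta$ of $P$ is the unique solution in $(0,1)$ of
$$\sum_{i=1}^n\frac{d_i}{d_i+\theta(D-d_i+2)}=1.\tag{3}$$

### 3.1 Algorithm

**Tests.** Fix an integer $K$. To *test $x$ at tolerance $h$*, player $i$ draws $K$ groups of $\lceil4\sigma^2/(\ell h)^2\rceil$ gradients at $x$. She accepts if more than half of the group means have norm at most $2\ell h$, and rejects otherwise.

The test *errs* if it rejects although $\|F_i(x)\|\le\ell h$, or accepts although $\|F_i(x)\|>3\ell h$. By Chebyshev's inequality, each group mean deviates by more than $\ell h$ with probability at most $1/4$. By Hoeffding's inequality, the test errs with probability at most $e^{-K/8}$.

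**Candidates.** Given a ball with center $x_0$ and radius $r$, take nested dyadic partitions of $\mathbb R^D$ whose level-$k$ cubes have diameter $h_k=2^{-k}r$. Testing a level-$k$ cube means testing its center at tolerance $h_k$. For a record $H$ of test outcomes, let $Z(H)$ be the set of points $z$ in the ball such that:

- **(a)** no player has rejected a cube containing $z$;
- **(b)** whenever all players in a nonempty set $S$ have accepted a level-$k$ cube with center $g$,
$$\|g-z\|\le3\sqrt n\,\kappa h_k+\kappa\|(g-z)^{-S}\|.$$

Condition (b) substitutes for continuity of $F$. It forces the candidates to lie near a Lipschitz graph over the coordinates of the players outside $S$.

> **Algorithm 1: Per-Player Elimination**
>
> **Input:** ball $(x_0,r)$, rounds $R$, resolution $N\ge1$, repetitions $K$.
>
> Set $H=\emptyset$ and $k_{p,i}=\lfloor\frac12(1-a_{p,i})\log_2N\rfloor$. For $p=1,\dots,R$:
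>
> 1. Each player $i$ sets $H_i=H$.
> 2. For $k=k_{p-1,i}+1,\dots,k_{p,i}$, she tests all level-$k$ cubes meeting $Z(H_i)$ and adds the outcomes to $H_i$.
> 3. The server broadcasts $H=\bigcup_iH_i$.
>
> **Output:** a point of $Z(H)$ chosen by a fixed rule, or $x_0$ if $Z(H)$ is empty.

One bit per test suffices for communication, since the others can replay each player's choices.

### 3.2 The optimal trade-off: Fixed dimensions

> **Theorem 3.1.** There are $c,C>0$, depending only on the parameters and dimensions, such that for all $T\ge2$ and $R\ge1$,
> $$c\,R^{-(2D+3)}\,T^{-1+\theta_R}\ \le\ \mathcal E(T,R)\ \le\ C\,R\ln T\cdot T^{-1+\theta_R}.$$
> The upper bound does not use (CVX) or (SM). The lower bound holds even if $F$ is $\mu$-strongly monotone and $\frac1\ell$-cocoercive and each $f_i$ is quadratic in $x^i$.

Thus the weak assumptions of [1] give the same exponent as the classical ones. The hard games are also weakly coupled in the sense of [2].

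**Intuition for $P$.** Suppose that player $j$'s behavior near the equilibrium is known at resolution $r_j$, and player $i$ wants to reach resolution $s$. She can search her own coordinates adaptively, but she must prepare for $\prod_{j\ne i}(r_j/s)^{d_j}$ profiles of the others. Each profile costs about $s^{-2}$ samples. Set the total equal to $T$, with $r_j^2=T^{-1+a_j}$ and $s^2=T^{-1+a_i'}$. This gives $a'=Pa$.

> **Corollary 3.2.** For fixed dimensions, as $T\to\infty$,
> $$R^\star(T)=(1+o(1))\frac{\ln\ln T}{\ln(1/\theta)}.$$
> The lower bound persists if the target error is relaxed to $(\ln T)^{O(1)}/T$. The upper bound is attained while communicating $T^{o(1)}$ bits and $O(\ln\ln\ln T)$ vectors in $\mathbb R^D$.

**Remark.** This message volume is asymptotically below the $\Theta(\sqrt T)$ vectors used in [1]. We do not claim that it improves on the volume in [2, 3].

### 3.3 The optimal number of rounds: Arbitrary dimensions

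The constants in Theorem 3.1 deteriorate at least exponentially with $D$. The next result has dimension-free constants. Write $\Phi_\nu(T)=\nu\ln(1+\frac{\ln T}{\nu})$, and recall that $m=D-\max_id_i$.

> **Theorem 3.3.** There are $c,C,T_0>0$, depending only on the parameters, such that for all dimensions and all $T\ge T_0$:
>
> (i) $c\,\Phi_m(T)\le R^\star(T)\le C\,\Phi_m(T)$;
>
> (ii) $c\,\Phi_D(T)\le R^\star_{\rm batch}(T)\le C\ln T$.

Logarithmically many rounds are therefore optimal exactly when $m=\Omega(\log T)$. The protocol behind (i) uses the local step of PEARL-SGD: the largest player runs SGD against each point in a net of frozen opponent profiles.

## 4 Examples

**Equal dimensions.** If all $d_i=d$, then $\theta_R=\theta^R$ with $\theta=\frac{(n-1)d}{(n-1)d+2}$. For two scalar players, one, two and three rounds give minimax errors $T^{-2/3}$, $T^{-8/9}$ and $T^{-26/27}$, up to a logarithm.

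**Two unequal players.** Here $\theta^2=\frac{d_1}{d_1+2}\cdot\frac{d_2}{d_2+2}$. If $d_1=1$, one round gives only $\tilde\Theta(T^{-2/(d_2+2)})$. Two rounds give $O(T^{-2/3})$ for every fixed $d_2$.

**Local steps versus minibatches.** Let $n=2$, $d_1=1$ and $d_2\ge\ln T$. Theorem 3.3 gives $R^\star(T)=\Theta(\ln\ln T)$ and $R^\star_{\rm batch}(T)=\Theta(\ln T)$.

## 5 Conclusion

For fixed dimensions, the $\sqrt T$ rounds of [1] can be reduced to $(1+o(1))\ln\ln T/\ln(1/\theta)$ and no further. In general, the order of the answer is set by the total dimension of all players but the largest.

These results concern samples and rounds. We have not optimized arithmetic cost or the dependence on $\kappa$ and $n$. Our protocols also require gradient evaluations at hypothetical opponent actions.

# Supplementary Material

Appendices A and B prove the upper and lower bounds of Theorem 3.1. Appendix C proves Corollary 3.2, and Appendix D proves Theorem 3.3.

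## A Omitted proofs for Per-Player Elimination

### A.1 Key ideas and proof outline

The proof has two components. The resolutions prescribed by $P$ interlace across rounds (Lemma A.1). The candidate set has the covering numbers of a product of balls, one for each player (Lemma A.2). Together they bound the cost of Algorithm 1 (Lemma A.3).

> **Lemma A.1.** For $p\ge1$ and all $i$,
> $$\sum_{j\ne i}d_j(a_{p-1,j}-a_{p,i})=2a_{p,i},\qquad \max_ja_{p,j}\le\min_ja_{p-1,j}.\tag{4}$$
> Moreover, $\theta^R\le\theta_R\le C\theta^R$, where $C$ depends only on the dimensions.

Say that $H$ has *depths* $(k_1,\dots,k_n)$ if, for every $z\in Z(H)$, every $j$ and every $1\le k\le k_j$, player $j$ has accepted the level-$k$ cube containing $z$.

> **Lemma A.2.** If $H$ has depths $(k_j)$, then at most $C\prod_j2^{d_j(k-k_j)_+}$ level-$k$ cubes meet $Z(H)$. Here $C$ depends only on $D$ and $\kappa$, and the bound holds even if tests have erred.

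> **Lemma A.3.** There is $C_1\ge1$, depending only on $D$ and $\kappa$, with the following properties. Algorithm 1 always makes at most $C_1RN$ tests and uses at most $C_1RNK\max\{1,\sigma^2/(\ell r)^2\}$ gradients per player. If $\|x_0-x_\star\|\le r$ and no test errs, then
> $$\|\hat x-x_\star\|^2\le C_1r^2N^{-1+\theta_R}.$$

### A.2 Proof of Lemma A.1

The identity in (4) restates $a_p=Pa_{p-1}$. Since $P\ge0$ and $P\mathbf1\le\mathbf1$, we have $a_p\le a_{p-1}$ coordinatewise. This proves the inequality in (4) for $p=1$. For $p\ge1$ and any $i,j$,
$$(D+2)a_{p+1,i}=\sum_{l\ne i}d_la_{p,l}+d_ia_{p+1,i}\le\sum_ld_la_{p,l}\le\sum_{l\ne j}d_la_{p-1,l}+d_ja_{p,j}=(D+2)a_{p,j},$$
which proves the remaining cases.

The left side of (3) decreases strictly from $n$ to $D/(D+2)$ on $[0,1]$, so $\theta$ is well defined. The positive vector $v_i=1/(d_i+\theta(D-d_i+2))$ satisfies
$$(Pv)_i=\frac{1-d_iv_i}{D-d_i+2}=\theta v_i.$$
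Comparing $\mathbf1$ with multiples of $v$ gives $\theta^R\le\theta_R\le\theta^R\max_iv_i/\min_iv_i$. ∎

### A.3 Proof of Lemma A.2

At most $(2\sqrt D+2)^D$ level-0 cubes meet the ball. For $k\ge1$, cut $[0,k]$ at the depths $k_j$ in its interior. This gives at most $n+1$ intervals. Let $[u,v]$ be one of them and put $S=\{j:k_j\ge v\}$. Every $j\notin S$ has $k_j\le u$.

Fix a level-$u$ cube. Group its level-$v$ subcubes by the projection $g^{-S}$ of their centers. There are $\prod_{j\notin S}2^{d_j(v-u)}$ groups. If $S$ is empty, each group is a single cube.

Otherwise, take two cubes of one group that both meet $Z(H)$. Let their centers be $g,g'$, and let $z'\in Z(H)$ lie in the second. By the definition of depths, all players in $S$ accepted the first cube. Condition (b) and $g^{-S}=g'^{-S}$ give
$$\|g-z'\|\le3\sqrt n\,\kappa h_v+\kappa\|(g'-z')^{-S}\|\le(3\sqrt n+1)\kappa h_v.$$
Hence $\|g-g'\|\le5\sqrt n\,\kappa h_v$. The centers have spacing $h_v/\sqrt D$, so at most $(10\kappa\sqrt{nD}+1)^D$ cubes of each group meet $Z(H)$.

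Multiply these bounds over the intervals. The intervals for which $j\notin S$ have total length $(k-k_j)_+$, which proves the claim. ∎

### A.4 Proof of Lemma A.3

**Cost.** The set $Z(H)$ shrinks as $H$ grows. By induction, when player $i$ starts level $k$ in round $p$, her record has depth $k-1$ for herself and $k_{p-1,j}$ for each $j\ne i$. After the round, $H$ has depths $(k_{p,j})_j$.

For $k\le k_{p,i}$, the inequality in (4) gives
$$(k-k_{p-1,j})_+\le\tfrac12(a_{p-1,j}-a_{p,i})\log_2N+1.$$
By Lemma A.2 and the identity in (4), she therefore tests $O(N^{a_{p,i}})$ cubes at level $k$. Each test uses at most $5K4^k\max\{1,\sigma^2/(\ell r)^2\}$ gradients. Since $\sum_{k=1}^{k_{p,i}}4^k\le2N^{1-a_{p,i}}$, both cost bounds follow.

**Accuracy.** Suppose that $x_\star$ is in the ball and no test errs. By (1), no cube containing $x_\star$ is rejected. If all players in $S$ accept a level-$k$ cube with center $g$, then $\|(F_j(g))_{j\in S}\|\le3\sqrt n\,\ell h_k$. Splitting the inner product in (QSM) between $S$ and its complement and using (1),
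$$\mu\|g-x_\star\|^2\le\big(3\sqrt n\,\ell h_k+\ell\|(g-x_\star)^{-S}\|\big)\|g-x_\star\|.$$
This is condition (b) for $x_\star$, so $x_\star\in Z(H)$.

Let $k=\min_ik_{R,i}$, so that $h_k\le2rN^{-(1-\theta_R)/2}$. If $k\ge1$, every player accepted the level-$k$ cube containing $\hat x$. Condition (b) for $x_\star$ with $S=[n]$ gives $\|\hat x-x_\star\|\le(3\sqrt n\,\kappa+1)h_k$. If $k=0$, the same bound holds because both points lie in the ball. ∎

### A.5 Remaining details for the upper bound in Theorem 3.1

Take $x_0=0$, $r=B$, $K=\lceil16\ln T\rceil$ and
$$N=\frac{T}{C_1RK\max\{1,\sigma^2/(\ell B)^2\}}.$$
If $N<1$, output $0$, whose squared error is at most $B^2/N$. Otherwise Algorithm 1 respects the budget and makes at most $T$ tests, each erring with probability at most $T^{-2}$. Its mean squared error is at most $C_1B^2N^{-1}T^{\theta_R}+4B^2/T$. Both cases give the claim. ∎

## B Proof of the lower bound in Theorem 3.1

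We construct a random game whose equilibrium is reached by following pointers through tables of decreasing scale. The entry that a player needs next is determined by entries that only her opponents can read. It suffices to bound the error averaged over this random game.

### B.1 The hard games

Choose $\lambda>0$ and $\rho\in(0,\frac14]$, depending only on the parameters, such that
$$\lambda(1-\rho)\ge\mu,\qquad\lambda\frac{(1+\rho)^2}{1-\rho}\le\min\{\ell,L_1,\dots,L_n\}.\tag{5}$$
If $b:\mathbb R^D\to\mathbb R^D$ is $\rho$-Lipschitz, then $F(x)=\lambda(x-b(x))$ is $\lambda(1-\rho)$-strongly monotone and $\lambda(1+\rho)$-Lipschitz. By (5), it is $\mu$-strongly monotone and $\frac1\ell$-cocoercive. Its zero is the unique fixed point of $b$.

There are $J=n(R+1)$ *layers* $t=(k,i)$, with *level* $k\in\{0,\dots,R\}$ and *owner* $i\in[n]$. Set
$$\delta=\frac1{32DJ},\qquad A=\frac{J\sqrt D}{\delta\rho},\qquad N=8JA^DT,\qquad\beta=\frac{\min\{B,\min_i\sigma_i/\lambda\}}{J\sqrt D},$$
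$$\pi_t=N^{-1+a_{k,i}},\qquad r_t=\beta\sqrt{\pi_t}.$$
Number the layers $1,\dots,J$ by increasing level, and within a level by nonincreasing $r_t$. By (4), $r_1\ge\dots\ge r_J$.

Independently for each layer $t=(k,i)$, partition $\mathbb R^{D-d_i}$ by a uniformly shifted grid of cubical cells of side $Ar_t$. Give each cell $q$ an independent *entry* $W_t(q)$, uniform on $[0,r_t]^{d_i}$. With $q_t(y)$ denoting the cell containing $y$, put
$$v_t(y)=\min\Big\{1,\frac{\operatorname{dist}(y,\text{cell walls})}{\delta Ar_t}\Big\}\,W_t(q_t(y)).$$
Player $i$'s sample loss is
$$f_{i,\xi}(x)=\frac\lambda2\|x^i\|^2-\lambda\Big\langle x^i,\sum_{t\text{ owned by }i}\frac{\xi_t}{\pi_t}v_t(x^{-i})\Big\rangle,$$
where the *coins* $\xi_t$ are independent Bernoulli$(\pi_t)$ variables.

Thus $F=\lambda(\mathrm{Id}-b)$, where $b_i$ is the sum of player $i$'s layers. Each $v_t$ vanishes on the walls and has Lipschitz constant at most $\sqrt D/(\delta A)=\rho/J$. Hence $b$ is $\rho$-Lipschitz. Also $\|b\|\le J\sqrt D\beta\le B$ everywhere, and player $i$'s gradient variance is at most $\lambda^2(R+1)d_i\beta^2\le\sigma_i^2$. Every realization therefore satisfies all the assumptions.

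### B.2 Locating the equilibrium

Put $z_0=0$. For layer $t$ with owner $i$, define the *active cell* $q_t^\star=q_t(z_{t-1}^{-i})$ and the *active entry* $w_t=W_t(q_t^\star)$. Obtain $z_t$ by adding $w_t$ to block $i$ of $z_{t-1}$.

> **Lemma B.1.** With probability at least $7/8$, $x_\star=z_J$.

*Proof.* The shift of layer $t$ is independent of $z_{t-1}$. So $z_{t-1}^{-i}$ lies within $2\delta Ar_t$ of a wall with probability at most $4\delta D$. With probability at least $1-4\delta DJ=7/8$, this happens for no $t$.

We always have $\|z_J-z_{t-1}\|\le J\sqrt D\,r_t\le\delta Ar_t$. On the above event, $z_J^{-i}$ therefore lies in the active cell, at distance at least $\delta Ar_t$ from its walls. Thus $v_t(z_J^{-i})=w_t$ for all $t$, and $b(z_J)=z_J$. ∎

### B.3 Each round reveals at most one level

Draw all $T$ coin vectors of each player in advance. Let $\omega$ consist of these coins, the grid shifts and the protocol's randomness. It is independent of the entries.

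A query $x$ by the owner $i$ of layer $t$ *opens* the entry of $q_t(x^{-i})$ if its coin $\xi_t$ equals $1$. Each answer is determined by the query, $\omega$ and the entries it opens. In expectation, at most $T\pi_t$ entries of layer $t$ are ever opened.

> **Lemma B.2.** Consider a procedure that knows $\omega$, reads all entries of a fixed set of layers, and then adaptively reads a bounded number of further entries. Let $\mathcal F$ be its final information. For a fixed set $I$ of layers, let $\mathcal U$ be the event that it reads no active entry of a layer in $I$. Then, for every $\mathcal F$-measurable random set $Y$,
> $$\Pr\big(\mathcal U,\ (w_t)_{t\in I}\in Y\mid\mathcal F\big)\le\mathrm{Unif}_I(Y),$$
> where $\mathrm{Unif}_I$ is the product of the entry distributions of the layers in $I$.

*Proof.* Each choice of an entry depends only on $\omega$ and on entries already read. So, given $\mathcal F$, the unread entries are independent and have their original distributions.

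Now expose $w_1,w_2,\dots$ in order. The cell $q_t^\star$ is determined by $\omega$ and $w_1,\dots,w_{t-1}$, which involve only earlier layers. If its entry is unread, then $w_t$ is conditionally uniform.

Set $\tilde w_t=w_t$ in that case, and otherwise let $\tilde w_t$ be a fresh uniform draw. Given $\mathcal F$, the vector $(\tilde w_t)_{t\in I}$ has law $\mathrm{Unif}_I$. It equals $(w_t)_{t\in I}$ on $\mathcal U$. ∎

For $t=(k,i)$, let $E_t$ be the event that the active entry of layer $t$ is opened during rounds $1,\dots,k$. This event is empty when $k=0$.

> **Lemma B.3.** $\Pr(\bigcup_tE_t)\le1/8$.

*Proof.* Fix $t=(k,i)$ with $k\ge1$. Apply Lemma B.2 to the following procedure:

1. Read all layers of level at most $k-2$.
2. Simulate rounds $1,\dots,k-1$ for all players.
3. Simulate round $k$ for player $i$ alone.

Step 3 is possible because no communication occurs inside a round. Let $O$ be the set of layer-$t$ cells opened by the end of round $k$. Only player $i$ can open them, so $O$ is $\mathcal F$-measurable. Also $\mathbb E|O|\le T\pi_t$.

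Let $I$ consist of the layers $s<t$ of level $k-1$ or $k$ that player $i$ does not own. The procedure reads their entries only in step 2. Hence $\bigcap_{s<t}E_s^c\subseteq\mathcal U$.

The point $z_{t-1}^{-i}$ is an $\mathcal F$-measurable vector plus the entries $(w_s)_{s\in I}$, each placed in its owner's block. The set $I$ contains $(k-1,j)$ for every $j\ne i$. Under $\mathrm{Unif}_I$, these entries are jointly uniform on a box of volume $\prod_{j\ne i}r_{(k-1,j)}^{d_j}$. Adding the other, independent entries cannot increase the maximum density.

The event $E_t$ requires $z_{t-1}^{-i}$ to lie in a cell of $O$. Lemma B.2 and the identity in (4) therefore give
$$\Pr\Big(E_t\setminus\bigcup_{s<t}E_s\Big)\le T\pi_t\prod_{j\ne i}\Big(\frac{Ar_t}{r_{(k-1,j)}}\Big)^{d_j}\le TA^DN^{-1+a_{k,i}}N^{-a_{k,i}}=\frac1{8J}.$$
Summing over $t$ proves the lemma. ∎

### B.4 Remaining details

Let $t=(R,i)$ be the first layer of level $R$, so that $a_{R,i}=\theta_R$. Apply Lemma B.2 with $I=\{t\}$ to the procedure that reads all levels below $R$ and then simulates the whole protocol.

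Both $\hat x$ and $z_J^i-w_t$ are $\mathcal F$-measurable, and $\mathcal U=E_t^c$. Considering one coordinate of $w_t$ gives
$$\Pr\big(E_t^c,\ \|\hat x-z_J\|\le r_t/8\big)\le1/4.$$
By Lemmas B.1 and B.3, $\|\hat x-x_\star\|>r_t/8$ with probability at least $1/2$. Consequently,
$$\mathcal E(T,R)\ge\frac{r_t^2}{128}\ge\frac{\beta^2}{1024\,JA^D}\,T^{-1+\theta_R}.$$
Since $\beta=\Theta(1/R)$, $J=\Theta(R)$ and $A=\Theta(R^2)$, the lower bound follows. ∎

## C Proof of Corollary 3.2

### C.1 A standard bound for minibatch gradient play

The following is a form of the usual analysis of stochastic gradient descent-ascent [12].

> **Lemma C.1.** Suppose that the players share a point with mean squared error $\Delta_0$, and let $Q$ be an integer with $2\kappa\le Q\le T/4$. In $2Q$ batched rounds, with at most $T/2$ gradients each, they can reach mean squared error at most $e^{-Q/\kappa}\Delta_0+48\sigma^2/(\mu^2T)$.

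*Proof.* Use simultaneous gradient steps with batch size $M=\lfloor T/(4Q)\rfloor\ge T/(8Q)$. For a step size $\gamma\le1/\ell$, (QSM) and (SCO) show that the mean squared error obeys
$$\Delta^+\le(1-\gamma\mu)\Delta+\gamma^2\sigma^2/M.$$
After $Q$ steps with $\gamma=1/\ell$, we have $\Delta_Q\le e^{-Q/\kappa}\Delta_0+\sigma^2/(\mu\ell M)$.

Next use $\gamma=2/(\mu s)$ for $s=2\kappa,\dots,2\kappa+Q-1$. The recursion implies
$$s(s-1)\Delta^+\le(s-1)(s-2)\Delta+\frac{4\sigma^2}{\mu^2M}.$$
Telescoping gives
$$\Delta_{2Q}\le\frac{4\kappa^2}{Q^2}\Delta_Q+\frac{4\sigma^2}{\mu^2MQ}\le e^{-Q/\kappa}\Delta_0+\frac{6\sigma^2}{\mu^2MQ}.$$
Finally, $MQ\ge T/8$. ∎

### C.2 The lower bound

Suppose that $\mathcal E(T,R)\le(\ln T)^{O(1)}/T$. We may assume $R\le\ln T$. Theorem 3.1 gives $T^{\theta_R}\le(\ln T)^{O(1)}$, so $\theta^R=O(\ln\ln T/\ln T)$. Taking logarithms proves the claim.

### C.3 The upper bound

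Let $T$ be large and put $\eta=(\ln\ln T)^{-1/2}$. Then $T^\eta$ exceeds every fixed power of $\ln T$. We call Algorithm 1 repeatedly, starting from the ball $(0,B)$ and centering each new ball at the previous output. The estimates below follow from Lemma A.3.

**Stage 1.** Make one-round calls with $N=T^\eta$ and $K=\lceil16\ln T\rceil$. After each call, replace $r^2$ by $\max\{r^2T^{-\eta(1-\theta_1)/2},\,T^{-1+2\eta}\}$. If no test errs, the balls keep containing $x_\star$. After $O(1/\eta)$ calls, $r^2=T^{-1+2\eta}$. The total cost is $O(\eta^{-1}T^{1-\eta}\ln T)=o(T)$.

**Stage 2.** Make one call with the same $K$, with $N=T^{2\eta}/\ln^2T$, and with the least number $R_1$ of rounds for which $\theta_{R_1}\le1/\ln T$. By Lemma A.1,
$$R_1=\frac{\ln\ln T}{\ln(1/\theta)}+O(1).$$
The cost is $O(R_1T/\ln T)=o(T)$. If no test errs, the squared error is at most $eC_1\ln^2T/T\le\ln^3T/T$.

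**Stage 3.** Make one call with
$$r^2=\frac{\ln^3T}{T},\qquad N=\frac{\ln^3T}{(\ln\ln T)^2},\qquad K=\lceil48\ln\ln T\rceil.$$
Use $R_2=O(\ln\ln\ln T)$ rounds, chosen so that $\theta_{R_2}\le1/\ln\ln T$. The cost is $O(R_2T/\ln\ln T)=o(T)$. If no test errs, the squared error is $O((\ln\ln T)^2/T)$.

**Errors in tests.** Some test errs in Stages 1–2 with probability at most $1/T$. The final distance to $x_\star$ is always $O(1)$, because the radii have bounded sum. Given that no earlier test erred, some test errs in Stage 3 with probability at most $(\ln T)^{-3}$, and the squared error is then at most $4\ln^3T/T$. Both events contribute $O(1/T)$. So the mean squared error after Stage 3 is $O((\ln\ln T)^2/T)$.

**Stage 4.** Lemma C.1 with $Q=O(\ln\ln\ln T)$ reduces this error to $50\sigma^2/(\mu^2T)$.

The total number of rounds is $R_1+O(\sqrt{\ln\ln T})$. Stages 1–3 make $T^{o(1)}$ tests, and Stage 4 communicates $O(Q)$ vectors. ∎

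## D Proof of Theorem 3.3

In this appendix, all constants and thresholds for $T$ depend only on the parameters.

### D.1 Upper bounds

Lemma C.1 with $\Delta_0\le B^2$ gives $R^\star\le R^\star_{\rm batch}=O(\ln T)$. This also proves the upper bound in (i) when $m>\ln T$, since then $\Phi_m(T)\ge\ln2\cdot\ln T$.

Assume now that $m\le\ln T$. Let player $n$ have the largest dimension, and put $K=\lceil16\ln T\rceil$.

**A two-round refinement.** Suppose that $\|x_0-x_\star\|\le r$, and let $r'\le r$ be the target radius. Put $h=r'/(9\sqrt n\,\kappa^{3/2})$. Take an $h$-net $G$ of the radius-$r$ ball around $x_0^{-n}$ in $\mathbb R^m$, with $|G|\le(3r/h)^m$.

In the first round, player $n$ makes $K$ independent SGD runs on $f_n(\cdot\,;g)$ for each $g\in G$. Each run starts at $x_0^n$, uses step size $\gamma=\min\{1/(2\ell),\mu h^2/\sigma^2\}$, and lasts $\lceil2\ln(r/h)/(\gamma\mu)\rceil$ steps.

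Consider $g$ with $\|g-x_\star^{-n}\|\le h$, and write $x=(g,y)$. By Young's inequality and (SCO),
$$\langle F_n(x),y-x_\star^n\rangle\ge\langle F(x),x-x_\star\rangle-h\|F(x)\|\ge\tfrac34\langle F(x),x-x_\star\rangle-\ell h^2.$$
Using (SCO), (QSM) and the choice of $\gamma$, one step satisfies
$$\mathbb E\|y^+-x_\star^n\|^2\le(1-\gamma\mu)\|y-x_\star^n\|^2+2\gamma\ell h^2+\gamma\mu h^2.$$
The final $y$ thus has mean squared error at most $4\kappa h^2$. By Markov's inequality, with probability at least $1-2^{-K}$, some endpoint $(g,y)$ lies within $h'=3\sqrt\kappa\,h$ of $x_\star$.

In the second round, every player tests all $K|G|$ endpoints at tolerance $h'$. The new center is an endpoint accepted by everyone, or $x_0$ if there is none. If some endpoint is within $h'$ of $x_\star$ and no test errs, then an accepted endpoint exists. By (1), any such endpoint is within $3\sqrt n\,\kappa h'=r'$ of $x_\star$.

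**The schedule.** Write $r=Be^u/\sqrt T$, starting from $u=\frac12\ln T$. Let $r'$ correspond to $u'=um/(m+1)$, so that $(r/r')^m=e^{u'}$. Each run and each test uses $O(Te^{-2u'}\ln T)$ gradients. For a constant $C_2\ge e$, a refinement therefore costs each player at most
$$C_2^m\,Te^{-u'}\ln^2T.$$

Refine as long as $u'\ge u_*:=m\ln C_2+5\ln\ln T$. Since $u_*\ge m$, there are at most $(m+1)\ln(1+\frac{\ln T}m)\le2\Phi_m(T)\le2\ln T$ refinements. Each costs at most $T/\ln^3T$, so the total is at most $T/2$ for large $T$. The total failure probability is $O(1/T)$.

At termination, $u<2u_*$. After projection onto the radius-$B$ ball around $0$, the mean squared error is $O(e^{4u_*}/T)$. Lemma C.1 then finishes in $O(u_*)$ rounds. This is $O(\Phi_m(T))$, because $\Phi_m(T)\ge\max\{m\ln2,\ln\ln T\}$ when $m\le\ln T$. ∎

### D.2 Lower bounds

Let $\nu=m$ in case (i) and $\nu=D$ in case (ii). We use nested balls, in the spirit of [6].

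**The games.** Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put $\chi(y)=\chi_0(\|y\|^2)$. The norms of its gradient and Hessian are bounded independently of the dimension.

Let $A$ be a constant, and let $r_0,\dots,r_R$ satisfy $r_k\le r_{k-1}/(4A)$. Both are chosen below. Draw $w_k^i$ independently and uniformly from the radius-$r_k$ ball around $0$ in $\mathbb R^{d_i}$, and put $z_k=\sum_{l<k}w_l$. In the two cases, define
$$\text{(i)}\quad v_k^i(x)=\chi\Big(\frac{x^{-i}-z_k^{-i}}{Ar_k}\Big)w_k^i,\qquad\text{(ii)}\quad v_k^i(x)=\nabla_{x^i}\Big[\chi\Big(\frac{x-z_k}{Ar_k}\Big)\langle w_k,x-z_k\rangle\Big].$$
For an absolute constant $C_0\ge1$, we have $\|v_k^i\|\le C_0\sqrt n\,r_k$, and the Jacobian of $v_k^i$ has norm at most $C_0\sqrt n/A$. Set $A=C_0n/\rho$, with $\lambda,\rho$ as in (5).

Since $\sqrt n\,r_k+2Ar_{k+1}\le Ar_k$, the support of $v_{k+1}^i$ lies in the region where $v_k^i$ is constantly $w_k^i$. For each $i$, at most one level therefore has a nonzero Jacobian at any point. Hence $b=\sum_kv_k$ is $\rho$-Lipschitz.

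Let $F=\lambda(\mathrm{Id}-b)$. In case (i), it comes from objectives that are quadratic in the player's own action. In case (ii), it is the gradient of a common objective whose Hessian lies between $\lambda(1-\rho)I$ and $\lambda(1+\rho)I$. By (5), the assumptions (CVX), (SM), (QSM) and (SCO) hold. Since $\|z_{R+1}-z_k\|\le2\sqrt n\,r_k\le Ar_k$ for all $k$, the equilibrium is $z_{R+1}$.

The oracle multiplies level $k$ by $\xi_k/\pi_k$, using independent Bernoulli$(\pi_k)$ coins with
$$\pi_k=\min\{1,C_32^{R-k}r_k^2\},\qquad C_3=\frac{2\lambda^2C_0^2n}{\min_i\sigma_i^2}.$$
Level $k$ contributes variance at most $2^{k-R-1}\min_i\sigma_i^2$, so (BV) holds.

**The radii.** For a constant $U\ge\ln(4A)$ and $\alpha=30\sigma/\mu$, put
$$r_{R-j}=\frac{\alpha e^{u_j}}{\sqrt T},\qquad u_0=0,\qquad u_{j+1}=\Big(1+\frac3\nu\Big)u_j+U.$$
Then $jU\le u_j\le\frac{U\nu}3(e^{3j/\nu}-1)$. Suppose that
$$R\le\frac\nu3\ln\Big(1+\frac{3\ln T}{4U\nu}\Big).\tag{6}$$
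Then $u_R\le\frac14\ln T$, so $\|x_\star\|\le2\sqrt n\,\alpha T^{-1/4}\le B$ for large $T$.

**A reference run.** Run the protocol with the same randomness, but omit all levels $k\ge p$ from the answers in round $p$. This reference run agrees with the true run unless the following event occurs in it for some $k\ge1$ and some $i$: during rounds $1,\dots,k$, player $i$ queries the support of $v_k^i$ and receives the coin $\xi_k=1$.

In the reference run, answers from rounds before $k$ involve only $w_0,\dots,w_{k-2}$. Condition on these vectors.

- In case (i), player $i$'s answers in round $k$ additionally involve only $w_{k-1}^i$. Her queries through round $k$ are therefore independent of $w_{k-1}^{-i}$, which has dimension at least $m$.
- In case (ii), the protocol is batched. All queries through round $k$ are therefore independent of $w_{k-1}$, which has dimension $D$.

A query hits the support only if each of these independent blocks lies in a prescribed ball of radius $2Ar_k$. With $j=R-k$, the event for $(k,i)$ thus has probability at most
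$$T\pi_k\Big(\frac{2Ar_k}{r_{k-1}}\Big)^\nu\le C_3\alpha^22^je^{-u_j}(2Ae^{-U})^\nu\le2AC_3\alpha^2e^{-U}(2e^{-U})^j.$$
Choose $U$ large enough that the sum over $i\in[n]$ and $j\ge0$ is at most $1/4$.

The reference output and $z_R$ are jointly independent of $w_R$. So the reference output is within $r_R/2$ of $x_\star=z_R+w_R$ with probability at most $1/2$. The true output therefore has mean squared error at least
$$\frac14\cdot\frac{r_R^2}{4}=\frac{900\,\sigma^2}{16\,\mu^2T}>\frac{50\sigma^2}{\mu^2T}.$$
No $R$ satisfying (6) achieves the target. By concavity of the logarithm, the right side of (6) is at least $\Phi_\nu(T)/(4U)$. This proves both lower bounds. ∎
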